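\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,mathtools}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}
\title{Inter-Coder Reliability without Independent Coders:\\
Two Pools of Items Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based measures of inter-coder reliability distinguish the ratings a coder
knows from those the coder guesses. They usually assume that coders guess
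independently. Without this assumption, any agreement on a single pool of items
can be explained by shared guessing.

We show that a second pool of items can take the place of the assumption. The
joint distribution of the guesses is arbitrary. The joint distribution of the true
category and the set of coders who know it is also arbitrary, and may change
between the pools. The guesses are only required to be independent of truth and
knowledge and to have the same distribution in both pools. Outside an algebraic
null set of parameters, the ratings then determine the reliability of every coder.
Three coders suffice for five or more categories, and an explicit larger number
suffices for three or four categories. With one pool, two coders or two categories
the statement is false.

We also give a closed formula for coders of constant reliability and show that the
least squares estimator is asymptotically normal.
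\end{abstract}

\section{Introduction}

When several coders assign nominal categories to the same items, their agreement
is taken as evidence that they recognize something in the items. Some agreement
would occur even if they recognized nothing. Coefficients such as Scott's $\pi$
\cite{Scott} and Cohen's $\kappa$ \cite{Cohen} try to remove this part.

Schuster \cite{Schuster} turns this into a question of identifiability. In his
model a coder knows the true category with probability $\beta$ and otherwise draws
a category from an unknown distribution $p$. He shows that three coders determine
$\beta$ as soon as two true categories occur. Moss \cite{Moss} treats a wide class
of such guessing models, with varying skill and difficulty. He gives conditions
under which the probability that two coders both know, the knowledge coefficient,
equals one of the classical coefficients.

In these models the guesses of different coders are independent. But coders read
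the same item and may be led by the same irrelevant cue, so that $p$ varies with
the item. Schuster discusses this possibility and rejects it, since every outcome
could then be explained with $\beta=0$ \cite[Section 2]{Schuster}. Shared guessing
is thus excluded by assumption, although it is an obvious reason to distrust high
agreement.

Latent class analysis meets the same difficulty. Its basic models and
identifiability results \cite{Allman,Dawid,Hui} require ratings which are
independent given the true category. This includes the design of Hui and Walter
\cite{Hui}, which uses two populations with different prevalences; see
\cite{Hanada} for a recent application. Dependence biases the estimates
\cite{Vacek}, and different models for it may fit equally well and yet give
different answers \cite{Albert}. The remedies known to us use prior information
\cite{Dendukuri} or restrict the dependence. They assume independent groups of
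coders \cite{Bowers,Jaffe}, independence given observed covariates \cite{Egami},
or a parametric family such as the beta-binomial \cite{Zhang}.

We combine the guessing model with the two populations of Hui and Walter, and we
drop the independence of the coders altogether. Guesses may depend on each other
in any way, and so may the events that the individual coders know. The chance of
knowing may depend on the coder, the item, the category and the pool.
Theorem~\ref{thm:main} states that for at least three categories and enough coders
the reliabilities are nevertheless determined at almost every parameter. The
uniqueness is global. For five or more categories three coders are enough, and
neither the number of coders nor the number of pools can be lowered.

The idea resembles blind channel identification \cite{Xu}, where a common unknown
input is eliminated from the outputs of two unknown channels. Here the input is
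the distribution of the guesses, and a channel overwrites some of them by the
truth. These channels do not commute, so a different proof is needed.

Section~\ref{sec:model} describes the model, Section~\ref{sec:agreement} contains
the results on identification, and Section~\ref{sec:estimation} deals with
estimation.

\section{The Model}
\label{sec:model}

Let $C$ be a set of $m\ge2$ categories and let $\N_R=\{1,\dots,R\}$ be the set of
coders. An item has a true category $T$, a set $K\subseteq\N_R$ of coders who know
it, and a vector $Y\in C^R$ of guesses. We observe only the ratings
\[
X_i=\begin{cases}T,& i\in K,\\ Y_i,& i\notin K.\end{cases}
\]
The items come from two pools $g\in\{\I,\II\}$. We assume the following.
\begin{enumerate}
\item The items are independent, and identically distributed within each pool.
\item In each pool $Y$ is independent of $(T,K)$, and $\Prob^g(K=\emptyset)>0$.
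\item The distribution $Q$ of $Y$ is the same in both pools.
\end{enumerate}
The parameters are $Q$ and the numbers $w^g_{c,L}=\Prob^g(T=c,K=L)$ for
$L\ne\emptyset$. We write $w^g_L=(w^g_{c,L})_{c\in C}$ and
$w^g_\emptyset=\Prob^g(K=\emptyset)$. Thus $w^g=0$ means that in pool $g$ nobody
ever knows. Let $\Theta$ be the set of all parameters $(Q,w^\I,w^\II)$. A
parameter is \emph{interior} if all its entries are positive.

For $S\subseteq\N_R$ put
\[
b^g_S=\bigl(\Prob^g(T=c,\,S\subseteq K)\bigr)_{c\in C},\quad
\beta^g_S=\Prob^g(S\subseteq K),\quad
a^g_S=\Prob^g(K\cap S=\emptyset).
\]
We omit braces in subscripts. The \emph{reliability} of coder $i$ in pool $g$ is
$\beta^g_i$, and the mean of the $\beta^g_{ij}$ is the knowledge coefficient. Let
$P^g$ be the distribution of $X$ and $\tau^g$ that of $T$. Marginal distributions
are written $P^g_S$, $Q_S$ and $q_i=Q_i$.

We call a parameter \emph{identified} if every parameter in $\Theta$ which yields
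the same $P^\I,P^\II$ has the same $b^g_i$, $b^g_{ij}$ and $Q_{ij}$ for all
$g,i,j$. In particular it has the same reliabilities and knowledge coefficients.

Schuster's model, with true categories drawn at random, is the case where
$Q=p^{\otimes R}$ and each coder knows with probability $\beta$ independently of
everything else. He points out three restrictions of it: the coders are identical,
$p$ does not depend on the item, and $\beta$ does not depend on the category. None
of these is imposed here. For instance, each item may carry its own random
guessing distributions, and a coder may copy the guess of another.

Assumption~2 expresses what we mean by chance: a guess carries no information on
the truth or on who knows it. This excludes partial knowledge, such as ruling out
some wrong categories. The latent class models quoted above allow general
confusion matrices, so they are not special cases of ours. Assumption~3 is a
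matter of design. The pools should differ in prevalence or difficulty, but not in
the cues which drive the guesses.

The case where only the prevalence changes deserves a name. Let
$\Theta_0\subseteq\Theta$ consist of the parameters obtained from $Q$, $\tau^\I$,
$\tau^\II$ and conditional distributions $\Prob(K=\cdot\mid T=c)$ common to both
pools.

A point of $\Theta$ is \emph{generic} if its free coordinates are algebraically
independent over $\Q$. For $\Theta_0$ we use the coordinates just listed, omitting
one entry of each probability vector. We will use the following fact.
\begin{itemize}
\item[(G)] A polynomial in $(Q,w^\I,w^\II)$ with rational coefficients which does
not vanish identically for $w^\I=0$ is nonzero at the generic points of $\Theta$
and of $\Theta_0$.
\end{itemize}
For $\Theta$ this is clear. In $\Theta_0$ we have $w^\I_{c,L}=\rho_cw^\II_{c,L}$
with $\rho_c=\tau^\I_c/\tau^\II_c$. Every positive vector $\rho$ with entries on
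both sides of $1$ occurs, together with all sufficiently small $w^\II$, and the
pairs $(\rho,w^\II)$ so obtained contain an open set. A polynomial vanishing on
$\Theta_0$ therefore vanishes for all $\rho$, including $\rho=0$.

\section{Inter-Coder Agreement}
\label{sec:agreement}

Let $V=\R^C$, with unit vectors $e_c$ and all-one vector $\one$. Write
$\langle v\rangle$ for the sum of the entries of $v$, and
$V_0=\{v:\langle v\rangle=0\}$. We regard distributions on $C^R$ as elements of
$V^{\otimes R}$. Let $O_{c,L}$ act as $e_c\one^\top$ on the factors in $L$ and as
the identity on the others, so that it overwrites the ratings of $L$ by $c$. Then
\begin{equation}\label{eq:M}
P^g=M_gQ,\qquad M_g=w^g_\emptyset\,\Id+\sum_{c,\;L\neq\emptyset}w^g_{c,L}O_{c,L}.
\end{equation}
In a basis of $V$ which begins with a basis of $V_0$, each operator
$\alpha\,\Id+v\one^\top$ is triangular with diagonal
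$(\alpha,\dots,\alpha,\alpha+\langle v\rangle)$. Hence $M_g$ is triangular in the
product basis. Its diagonal entries are the numbers $a^g_S>0$, so it is
invertible. For one and two coders \eqref{eq:M} reads
\begin{align}
P^g_i&=b^g_i+(1-\beta^g_i)q_i,\label{eq:one}\\
P^g_{ij}&=a^g_{ij}Q_{ij}+(b^g_i-b^g_{ij})\otimes q_j
 +q_i\otimes(b^g_j-b^g_{ij})+\diag(b^g_{ij}).\label{eq:two}
\end{align}
Throughout, a tilde marks a second parameter which yields the same distribution of
ratings.

We begin with a precise form of Schuster's objection.

\begin{proposition}\label{prop:onepool}
Suppose that only one pool is observed and that $(Q,w)$ is interior. For
$\tilde w=0$, and for every $\tilde w$ close to $w$, there is a distribution
$\tilde Q$ such that $(\tilde Q,\tilde w)$ yields the same ratings.
\end{proposition}

\begin{Proof}
Put $\tilde Q=\tilde M^{-1}P$, which has total mass one. It equals $P$ if
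$\tilde w=0$. It is close to $Q$, hence positive, if $\tilde w$ is close to $w$.
\end{Proof}

A second pool removes the objection. If we keep Schuster's assumption on knowing
and make none on $Q$, there is a closed formula for every $m\ge2$.

\begin{proposition}\label{prop:formula}
Let $R\ge3$. Suppose that in both pools each coder knows with probability $\beta$,
independently of everything else, and that $\tau^\I_c\ne\tau^\II_c$. For $n=1,2,3$
let $\kappa^g_n$ be the joint cumulant of the indicators of $X_1=c,\dots,X_n=c$,
and let $d_n=\kappa^\I_n-\kappa^\II_n$. If $d_1=0$ then $\beta=0$. Otherwise
\begin{equation}\label{eq:formula}
\beta^2=d_1^2+3\,(d_2/d_1)^2-2\,d_3/d_1 .
\end{equation}
\end{proposition}

\begin{Proof}
Averaging over $K$ shows that the indicators of distinct coders have the same
mixed moments as the variables $\beta1_{T=c}+(1-\beta)1_{Y_i=c}$. Cumulants of
independent summands add, so the guesses cancel in $d_n$. With
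$s_g=\beta(\tau^g_c-\frac12)$, the first three cumulants of $\beta1_{T=c}$ are
$\beta/2+s_g$, $\beta^2/4-s_g^2$ and $2s_g^3-\beta^2s_g/2$. Thus $d_1=s_\I-s_\II$,
which vanishes only for $\beta=0$. Otherwise
\[
d_2/d_1=-(s_\I+s_\II),\qquad d_3/d_1=2(s_\I^2+s_\I s_\II+s_\II^2)-\beta^2/2,
\]
and \eqref{eq:formula} follows.
\end{Proof}

Next we let $K$ have any distribution, but keep it independent of the category.
Differences in prevalence and in coder bias, the two classical nuisances of
agreement measures, then determine the reliability together.

\begin{proposition}\label{prop:bias}
Let $R\ge3$, and consider only models in which $K$ is independent of $T$ and has
the same distribution in both pools. Suppose that $\beta_i>\beta_{ij}$ for all
$i\ne j$, that $d=\tau^\I-\tau^\II$ has at least three nonzero entries, and that
the $q_i$ are not all equal. Then the $P^g_{ij}$ determine all $\beta_i$,
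$\beta_{ij}$, $q_i$ and $\tau^g$.
\end{proposition}

\begin{Proof}
By \eqref{eq:one}, $P^\I_i-P^\II_i=\beta_id$. So $\tilde d=d/\lambda$ and
$\tilde\beta_i=\lambda\beta_i$ for some $\lambda>0$. By \eqref{eq:two},
\[
P^\I_{ij}-P^\II_{ij}=\beta_{ij}\diag(d)+(\beta_i-\beta_{ij})\,d\otimes q_j
+(\beta_j-\beta_{ij})\,q_i\otimes d .
\]
Let $d_c,d_{c'},d_{c''}$ be nonzero. The scalar product of this matrix with
$(e_c/d_c-e_{c'}/d_{c'})\otimes(e_c/d_c-e_{c''}/d_{c''})$ is $\beta_{ij}/d_c$.
Hence $\tilde\beta_{ij}=\lambda\beta_{ij}$, and
\[
(\beta_i-\beta_{ij})\,d\otimes(\tilde q_j-q_j)
+(\beta_j-\beta_{ij})\,(\tilde q_i-q_i)\otimes d=0 .
\]
So $\tilde q_i-q_i=s_id$, where any two of the numbers $s_i$ are both zero or have
opposite signs. As $R\ge3$, all are zero. Now \eqref{eq:one} gives
$\tau^g-\lambda\tilde\tau^g=(1-\lambda)q_i$ for every $i$. Hence $\lambda=1$ and
$\tilde\tau^g=\tau^g$.
\end{Proof}

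We turn to the full model, and first give explicit sufficient conditions for
$R=3$. Here $\{i,j,k\}=\{1,2,3\}$, each factor of a tensor product stands in the
position of its coder, and quotients of vectors are taken entrywise. Define
\[
u_{i,c}=e_c-q_i,\qquad
\Delta_S(y)=\sum_cy_c\bigotimes_{i\in S}u_{i,c},\qquad
\sigma_S=Q_S\Big/\bigotimes_{i\in S}q_i .
\]
For a quantity $z^g$ which depends on the pool put
$[z]_S=z^\I/a^\I_S-z^\II/a^\II_S$, and let
\[
D_{ij}=[P_{ij}]_{ij},\qquad x_{ij}=[b_i-b_{ij}]_{ij},\qquad
v_i=\Delta_i\bigl([w_{\{i\}}]_{123}\bigr).
\]
By \eqref{eq:two} the term $Q_{ij}$ cancels in $D_{ij}$:
\begin{equation}\label{eq:D}
D_{ij}=x_{ij}\otimes q_j+q_i\otimes x_{ji}+\diag([b_{ij}]_{ij}).
\end{equation}
Call a function on $C^3$ \emph{pairwise} if on triples of distinct categories it
agrees with a sum of functions of two of its arguments.

\begin{proposition}\label{prop:three}
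Let $R=3$ and $m\ge5$. An interior parameter is identified if the following
conditions hold for all $i,j,k$.
\begin{itemize}
\item[(i)] Each of $x_{ij}/q_i$ and $v_i/q_i$ has $m$ distinct entries, and
$q_i,x_{ij},x_{ik}$ are linearly independent.
\item[(ii)] For no $\mu\in\R$ is $P^\I_{ij}-\mu D_{ij}$ the sum of a diagonal
matrix and a matrix of rank at most two.
\item[(iii)] If $\mu\,\sigma_{123}(c_1,c_2,c_3)+\sum_iz_i(c_i)\,\sigma_{jk}(c_j,c_k)$
is pairwise, where $\mu\in\R$ and $z_i\in V$, then $\mu=0$ and all $z_i$ are
constant.
\end{itemize}
\end{proposition}

\begin{Proof}
\step{Step 1: the marginal distributions of the guesses.}
Let $\gamma_{ij}=a^\II_{ij}/\tilde a^\II_{ij}$. The analogue of $D_{ij}$ for the
second parameter is
\[
\tilde D_{ij}=\gamma_{ij}D_{ij}
+\bigl(1/\tilde a^\I_{ij}-\gamma_{ij}/a^\I_{ij}\bigr)P^\I_{ij}.
\]
It has the form \eqref{eq:D}, so by (ii) the last coefficient vanishes. Thus
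$a^g_{ij}=\gamma_{ij}\tilde a^g_{ij}$ in both pools, and the matrices
\[
B=\gamma_{ij}(x_{ij}\otimes q_j+q_i\otimes x_{ji}),\qquad
\tilde B=\tilde x_{ij}\otimes\tilde q_j+\tilde q_i\otimes\tilde x_{ji}
\]
agree off the diagonal.

For the diagonal we use an argument from factor analysis \cite{Anderson}. Given
$c$, choose sets $J,J'$ of three categories with $J\cap J'=\{c\}$. The minor with
rows $J$ and columns $J'$ vanishes in both matrices. It contains just one diagonal
entry, whose cofactor is nonzero by (i). Hence $B=\tilde B$. This matrix has rank
two, so $\tilde q_i$ lies in its column space, the span of $q_i$ and $x_{ij}$.
Likewise it lies in the span of $q_i$ and $x_{ik}$. By (i), $\tilde q_i=q_i$.

\step{Step 2: centered moments.}
Let $\Sigma_S=\E\bigotimes_{i\in S}(e_{Y_i}-q_i)$ and
$\Gamma^g_S=\E^g\bigotimes_{i\in S}(e_{X_i}-q_i)$. By Step~1 both parameters have
the same $\Gamma^g_S$ and $\Delta_S$. Condition on $(T,K)$. The terms in which
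exactly one coder guesses vanish, which leaves
\begin{align}
\Gamma^g_i&=\Delta_i(b^g_i),\qquad
\Gamma^g_{ij}=a^g_{ij}\Sigma_{ij}+\Delta_{ij}(b^g_{ij}),\label{eq:G2}\\
\Gamma^g_{123}&=a^g_{123}\Sigma_{123}
+\sum_i\Delta_i(w^g_{\{i\}})\otimes\Sigma_{jk}+\Delta_{123}(b^g_{123}).\label{eq:G3}
\end{align}
Fix either pool $g$ and put $y_{ij}=(b^g_{ij}-\tilde b^g_{ij})/a^g_{ij}$. By
\eqref{eq:G2},
\begin{equation}\label{eq:Sig}
\tilde\Sigma_{ij}=\gamma_{ij}\bigl(\Sigma_{ij}+\Delta_{ij}(y_{ij})\bigr).
\end{equation}

Let $\mathcal N=\sum_iV_0\otimes\Delta_{jk}(V)$, a space which contains
$\Delta_{123}(V)$. We claim that for $z_i\in V_0$
\begin{equation}\label{eq:indep}
\mu\Sigma_{123}+\sum_iz_i\otimes\Sigma_{jk}\in\mathcal N
\quad\Longrightarrow\quad\mu=0,\ z_1=z_2=z_3=0 .
\end{equation}
Indeed, divide by $q_1\otimes q_2\otimes q_3$. A tensor with a factor $q_i$ in
position $i$ becomes pairwise. So does $z\otimes e_c\otimes e_c$, which vanishes
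on distinct triples. Hence all elements of $\mathcal N$ become pairwise, and each
$\Sigma_S$ may be replaced by $Q_S$. By (iii), $\mu=0$ and $z_i$ is a multiple of
$q_i$. Since $z_i\in V_0$, it is zero.

\step{Step 3: elimination of the third moment.}
Write $[\,\cdot\,]$ for $[\,\cdot\,]_{123}$, formed with the first parameter. Put
$\hat v_i=\Delta_i([\tilde w_{\{i\}}])$ and $\delta=[\tilde b_{123}-b_{123}]$.
Since $[a_{123}]=0$, equation \eqref{eq:G3} gives
\begin{equation}\label{eq:elim}
\sum_iv_i\otimes\Sigma_{jk}=[\tilde a_{123}]\,\tilde\Sigma_{123}
+\sum_i\hat v_i\otimes\tilde\Sigma_{jk}+\Delta_{123}(\delta).
\end{equation}
By \eqref{eq:G3} and \eqref{eq:Sig}, $\tilde\Sigma_{123}$ is a nonzero multiple of
$\Sigma_{123}$ modulo $\mathcal N+\sum_iV_0\otimes\Sigma_{jk}$. Hence
\eqref{eq:indep} yields first $[\tilde a_{123}]=0$ and then
$v_i=\gamma_{jk}\hat v_i$. What remains of \eqref{eq:elim} is
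\[
\sum_iv_i\otimes\Delta_{jk}(y_{jk})+\Delta_{123}(\delta)=0 .
\]
Take $c,J,J'$ as in Step~1. By (i) there is a linear form $f$ with support exactly
$J$ which annihilates $q_1$ and $v_1$. Likewise there is a form $h$ with support
$J'$ which annihilates $q_2$ and $v_2$. Applying $f$ and $h$ to the first two
factors gives
\[
f_ch_c\,(y_{12,c}\,v_3+\delta_c\,u_{3,c})=0.
\]
By (i) the vectors $v_3$ and $u_{3,c}$ are independent. So $\delta=0$ and
$y_{12}=0$, and by symmetry all $y_{ij}$ vanish. As $g$ was arbitrary,
$\tilde b^g_{ij}=b^g_{ij}$ in both pools.

\step{Step 4: the scale.}
We have $w_{\{i\}}=b_i-b_{ij}-b_{ik}+b_{123}$. Hence \eqref{eq:G2} and Step~3 give
$\hat v_i=v_i\ne0$, so $\gamma_{jk}=1$. It follows that $\tilde Q_{ij}=Q_{ij}$ and
$\tilde a^g_{ij}=a^g_{ij}$. The three equations
$\beta^g_i+\beta^g_j=1-a^g_{ij}+\beta^g_{ij}$ now determine the $\beta^g_i$, and
\eqref{eq:one} determines the $b^g_i$.
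\end{Proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Suppose that
\[
m\ge5,\ R\ge3,\qquad\text{or}\qquad m=4,\ R\ge39,
\qquad\text{or}\qquad m=3,\ R\ge159.
\]
Then every parameter of $\Theta$ outside the zero set of a nonzero polynomial is
identified. The same holds for the parameters of $\Theta_0$, with a polynomial
which does not vanish identically on $\Theta_0$.
\end{theorem}

\begin{Proof}
By the Tarski--Seidenberg theorem \cite{BCR}, the parameters which are not
identified form a semialgebraic set defined over $\Q$. A semialgebraic set without
interior points lies in the zero set of a nonzero polynomial. So it suffices to
show that almost all points, or all generic points, are identified.

\medskip\noindent\textbf{The case $m\ge5$.}
Passing to triples of coders, we may assume $R=3$. We verify the conditions of
Proposition~\ref{prop:three}.

\step{Condition (i).}
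For $w^\I=0$ the vectors $x_{ij}$ and $v_i$ are nonzero multiples of
$w^\II_{\{i\}}+w^\II_{\{i,k\}}$ and of $\Delta_i(w^\II_{\{i\}})$. The vectors
$w^\II_L$ vary freely in an open set, so (i) holds generically by (G).

\step{Condition (ii).}
Fix $w^\I$, $w^\II$, $q_i$ and $q_j$. This fixes $D_{ij}$. As $Q_{ij}$ varies,
$P^\I_{ij}$ runs through an open set of matrices with prescribed row and column
sums, of dimension $(m-1)^2$. Suppose that $P^\I_{ij}=\mu D_{ij}+\diag(y)+B$ with
$B$ of rank at most two. Then $(\mu,y)$ determines the vectors $r$ and $s$ of row
and column sums of $B$.

If $r,s\ne0$, then $B\in A\otimes A'$ for planes $A\ni r$ and $A'\ni s$, each of
which depends on $m-2$ parameters. The equation $B\one=r$ leaves at most three
more. Such matrices $P^\I_{ij}$ form a set of dimension at most
$(m+1)+2(m-2)+3=3m$.

If $r=0$ or $s=0$, then $\mu$ determines $y$, and $B$ has rank at most two in
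$V\otimes V_0$ or $V_0\otimes V$. This gives dimension at most $1+(4m-6)$. Both
bounds are smaller than $(m-1)^2$ for $m\ge5$. So for all $w^\I,w^\II$, condition
(ii) holds for almost all $Q$.

\step{Condition (iii).}
It is enough to have (iii) for the restrictions to every set of five categories.
For one such set, which we identify with $\mathbb Z/5$, the condition says that a
matrix depending rationally on $Q$ has full column rank. So one example suffices.
The condition is not affected if we scale $\sigma_S$ or add functions of fewer
arguments to it. Up to these changes, small perturbations of the uniform
distribution realize arbitrary functions $\sigma_{12},\sigma_{13},\sigma_{23}$ and
$\sigma_{123}$. We may therefore choose these freely.

Let $\pi(c,c')=1$ if $c-c'=\pm1$, and $\pi(c,c')=0$ otherwise. Let $\omega$ be the
antisymmetric matrix $e_1\wedge e_2+e_3\wedge e_4$. Take
$\sigma_{12}=\sigma_{13}=\pi$ and $\sigma_{23}=\pi+\varepsilon\omega$, and put
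$F=\sum_iz_i(c_i)\sigma_{jk}(c_j,c_k)$. We apply to $F$ two families of linear
forms which vanish on pairwise functions.

For $t\in\mathbb Z/5$ let $H(c,c')=F(t+1,c,c')-F(t-1,c,c')$, and sum
$H(c,c')-H(c',c)$ along the cycle $t\to t+2\to t-2\to t$. For pairwise $F$ the
values of $H$ involved have the form $h(c)+h'(c')$, so the sum is zero. The
function $\pi(t+1,\cdot)-\pi(t-1,\cdot)$ has the values $0,1,-1$ at $t,t+2,t-2$.
Hence for $\varepsilon=0$ the sum equals
\[
2z(t)-z(t+2)-z(t-2),\qquad z=z_2-z_3.
\]
If this vanishes for all $t$, then $z_2-z_3$ is constant by the maximum principle.
The same forms with coders $1$ and $2$ exchanged show that $z_1-z_3$ is constant.

For four distinct categories consider
\[
\sum_{\rho\in S_4}\operatorname{sgn}(\rho)\,F(c_{\rho(1)},c_{\rho(2)},c_{\rho(3)}).
\]
This vanishes on pairwise functions and on functions symmetric in two arguments.
So, up to a nonzero constant, these sums are the coordinates of
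$\varepsilon\,z_1\wedge\omega\wedge\one$. In the basis $e_1,\dots,e_4,\one$ one
sees that $z_1\wedge\omega\wedge\one=0$ only for constant $z_1$.

Divide the second family by $\varepsilon$. We obtain a linear system for the $z_i$
modulo constants which is polynomial in $\varepsilon$ and has only the zero
solution at $\varepsilon=0$. The same then holds for small $\varepsilon\neq0$,
which settles the case $\mu=0$.

Finally, there are $60$ distinct triples, and the pairwise functions are the image
of a space of dimension $3\cdot20$. The identities
$(h_1-h_2)+(h_2-h_3)+(h_3-h_1)=0$ with $h_i=h_i(c_i)$ give $14$ independent
elements of the kernel. So the pairwise functions and the functions $F$ span at
most $46+12<60$ dimensions. Choose $\sigma_{123}$ outside this span. Then (iii)
holds.

\medskip\noindent\textbf{The case $m\in\{3,4\}$.}
Put $\ell=9$ for $m=4$ and $\ell=39$ for $m=3$, so that $R\ge4\ell+3$. Let the
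first parameter be generic. Since $\tilde M_g^{-1}M_gQ=\tilde Q$ in both pools,
\[
E=\tilde M_\I^{-1}M_\I-\tilde M_\II^{-1}M_\II\qquad\text{satisfies}\qquad EQ=0 .
\]
We show that $E$ has small rank. This will confine the difference between the two
parameters to items which almost all coders know, and there it can be excluded
directly.

Let $\mathcal A$ be the algebra of the operators $\alpha\,\Id+v\one^\top$ on $V$.
It has the characters $\chi=\alpha$ and $\chi_0=\alpha+\langle v\rangle$. The
operators $M_g$, $\tilde M_g$ and their inverses belong to $\mathcal A^{\otimes R}$.
For disjoint $U,S\subseteq\N_R$ let $A\mapsto A^{U,S}$ be the algebra homomorphism
which applies $\chi$ to the factors in $U$, keeps those in $S$, and applies
$\chi_0$ to the others. In particular $M_g^{\emptyset,S}$ is the operator
\eqref{eq:M} for the coders in $S$.

Put $t^g_U=(\Prob^g(T=c,\,K\cap U\ne\emptyset))_{c\in C}$. By
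inclusion--exclusion, the $t^g_U$ with $\emptyset\ne U\subseteq S$ are free
coordinates for $M_g^{\emptyset,S}$. Writing $Ui$ for $U\cup\{i\}$, we have
\[
a^g_U=1-\langle t^g_U\rangle,\qquad
M_g^{U,\{i\}}=a^g_{Ui}\,\Id+(t^g_{Ui}-t^g_U)\one^\top .
\]

\step{Step 1: a rank bound.}
Let $\mathbb F=\Q(w^\I,w^\II)$. For $W\subseteq\N_R$ let $\mathbb F_W$ arise from
$\mathbb F$ by adjoining the entries of all $\tilde t^g_U$ with $U\subseteq W$.
Let $n(W)$ be its transcendence degree over $\mathbb F$.

The vector $Q_W$ has transcendence degree $m^{\#W}-1$ over $\mathbb F$, hence at
least $m^{\#W}-1-n(W)$ over $\mathbb F_W$. It has mass one and lies in the kernel
of $E^{\emptyset,W}$, a matrix over $\mathbb F_W$. So this matrix has rank at most
$n(W)$. For $S\subseteq W$ it is block triangular, and the diagonal block
$E^{U,S}$ occurs $(m-1)^{\#U}$ times for each $U\subseteq W\setminus S$. Therefore
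\begin{equation}\label{eq:rank}
\sum_{U\subseteq W\setminus S,\;E^{U,S}\ne0}(m-1)^{\#U}\le n(W)\le2m\cdot2^{\#W}.
\end{equation}

\step{Step 2: vanishing blocks force proportionality.}
For $i\notin U$ call $(U,i)$ \emph{rigid} if there is a number $\gamma$ such that
in both pools
\begin{equation}\label{eq:rigid}
\tilde a^g_U=\gamma a^g_U,\qquad\tilde a^g_{Ui}=\gamma a^g_{Ui},\qquad
\tilde t^g_{Ui}-\tilde t^g_U=\gamma\,(t^g_{Ui}-t^g_U).
\end{equation}
We claim that $(U,i)$ is rigid if $E^{U,\{i,j\}}=E^{U,\{i,k\}}=0$ for two distinct
coders $j,k\notin Ui$.

Every element of $\mathcal A\otimes\mathcal A$ has a unique form
\[
\alpha\,\Id+(p\one^\top)\otimes\Id+\Id\otimes(p'\one^\top)+B\,(\one\otimes\one)^\top,
\]
and we call $B\in V\otimes V$ its constant term. For $M_g^{U,\{i,j\}}$ we have
$\alpha=a^g_{Uij}$, $p=t^g_{Uij}-t^g_{Uj}$ and $p'=t^g_{Uij}-t^g_{Ui}$, and the
constant term is diagonal.

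By hypothesis $G=(M_g^{-1}\tilde M_g)^{U,\{i,j\}}$ does not depend on $g$. Neither
does $(M_g^{-1}\tilde M_g)^{U,\{i\}}=\gamma\,\Id+\eta_i\one^\top$, which arises from
$G$ by applying $\chi_0$ to the factor $j$. Define $\eta_j$ in the same way, and
let $B_G$ be the constant term of $G$. Note that $p\one^\top A=\chi_0(A)\,p\one^\top$
for $A\in\mathcal A$. Hence the constant term of $M_g^{U,\{i,j\}}G$ is
\[
\alpha B_G+p\otimes\eta_j+\eta_i\otimes p'+\text{a diagonal matrix}.
\]
It is also the constant term of $\tilde M_g^{U,\{i,j\}}$, so it is diagonal. Divide
by $\alpha$ and subtract the two pools. Then $B_G$ cancels, and
\[
x^U_{ij}\otimes\eta_j+\eta_i\otimes x^U_{ji}\ \text{ is diagonal, where }\
x^U_{ij}=[t_{Uij}-t_{Uj}]_{Uij}.
\]
By (G) the vectors $x^U_{ij}$ have no zero entries, and $x^U_{ij}$ and $x^U_{ik}$
are not proportional. The off-diagonal entries give
$\eta_{i,c}/x^U_{ij,c}=-\eta_{j,d}/x^U_{ji,d}$ for $c\ne d$. As $m\ge3$, it follows
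that $\eta_i$ is a multiple of $x^U_{ij}$. Likewise it is a multiple of
$x^U_{ik}$, so $\eta_i=0$. Thus $\tilde M_g^{U,\{i\}}=\gamma M_g^{U,\{i\}}$, which
gives \eqref{eq:rigid}.

\step{Step 3: blocks of high order vanish.}
We claim that $E^{U,S}=0$ whenever $\#S=2$ and $\ell\le\#U\le R-4$. For $m=4$ this
follows from \eqref{eq:rank} with $W=U\cup S$, because $(3/2)^9>32$.

For $m=3$ we first improve the bound on $n(W)$. Let $W=\{1,\dots,s\}$ after
renumbering, with $s\le R-2$, and take distinct $j,k\notin W$. For $i\le s$ let
$\mathcal B$ be the family of all $U\subseteq\{1,\dots,i-1\}$ with
$E^{U,\{i,j\}}\ne0$. Apply \eqref{eq:rank} to the set $\{1,\dots,i,j\}$. With the
Cauchy--Schwarz inequality we get
\[
(\#\mathcal B)^2\le\sum_{U\in\mathcal B}2^{\#U}\sum_{U\in\mathcal B}2^{-\#U}
\le6\cdot2^{i+1}\,(3/2)^{i-1}=24\cdot3^{i-1}.
\]
The same bound holds for $k$. By Step~2, $(U,i)$ is rigid for all but
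$2\sqrt{24\cdot3^{i-1}}$ of the sets $U\subseteq\{1,\dots,i-1\}$.

Adjoin the vectors $\tilde t^g_{Ui}$ to $\mathbb F$ in order of increasing $i$. A
rigid pair does not enlarge the field, by \eqref{eq:rigid}. Any other pair adds at
most $6$ to the transcendence degree. Hence
\[
n(W)\le\frac{12\sqrt{24}}{\sqrt3-1}\,3^{s/2}<81\cdot3^{s/2}.
\]
If $E^{U,S}\ne0$, then \eqref{eq:rank} with $W=U\cup S$ now gives
$2^{\#U}<243\cdot3^{\#U/2}$, that is, $(4/3)^{\#U}<3^{10}$. This forces
$\#U\le38$ and proves the claim.

\step{Step 4: reduction to almost unanimous ratings.}
Fix a set $W$ of $4\ell$ coders. By Steps~2 and~3, $(U,i)$ is rigid whenever
$Ui\subseteq W$ and $\#U\ge\ell$. Following a chain from $U$ up to $W$ shows that
all these pairs have the same $\gamma$, namely $\tilde a^g_W/a^g_W$.

From now on we discard the coders outside $W$. Then
\[
N_g=\tilde M_g-\gamma M_g=\sum_{c,\;L\ne\emptyset}\nu^g_{c,L}O_{c,L}
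\]
has no identity term. Let $i\in L$ and $\#L\le3\ell$. The last equation of
\eqref{eq:rigid} with $U=W\setminus L$ says that
$\sum_{i\in L'\subseteq L}\nu^g_{c,L'}=0$. By induction, $\nu^g_{c,L}=0$ for
$\#L\le3\ell$.

Call a word in $C^W$ \emph{close to} $c$ if fewer than $\ell$ of its letters differ
from $c$. Let $\mathcal U$ be the space of tensors supported on words which are
close to some category. The range of $N_g$ lies in $\mathcal U$. So
$Z=Q-\gamma\tilde Q$ satisfies
\begin{equation}\label{eq:Z}
M_gZ=N_g\tilde Q\in\mathcal U\qquad\text{for }g=\I,\II .
\end{equation}

\step{Step 5: generically, \eqref{eq:Z} implies $Z=0$.}
We must show that the linear map $Z\mapsto(M_\I Z,M_\II Z)$ modulo $\mathcal U$ is
injective. This is a rank condition, so by (G) one example with $M_\I=\Id$
suffices. Let $M_\II$ be a combination, with positive weights, of $\Id$ and
\[
H=\sum_d\ \sum_{\#L=\ell}O_{d,L}.
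\]
Suppose that $Z\ne0$ and that $Z$ and $HZ$ lie in $\mathcal U$. Choose $c$ and a
word $y$ close to $c$ with $Z(y)\ne0$, such that the number $r<\ell$ of letters
other than $c$ is maximal. Fix $d\ne c$. Let $h$ be the number of letters $d$ in
$y$, and let $J$ be the set of positions where $y$ is $c$ or $d$. For
$A\subseteq J$ let $y_A$ be the word which is $d$ on $A$, is $c$ on $J\setminus A$,
and agrees with $y$ elsewhere.

Let $B\subseteq J$ with $\#B=h+\ell$. The word $y_B$ has $r+\ell$ letters other
than $c$ and more than $2\ell$ letters $c$. It is close to no category, so
$(HZ)(y_B)=0$. Consider a word in the support of $Z$ which some $O_{d',L}$ with
$\#L=\ell$ turns into $y_B$. It has more than $\ell$ letters $c$. So it is close to
$c$ and has at most $r$ other letters. It must therefore equal $c$ on all of $L$,
and $d'\ne c$. Letters other than $c$ and $d$ occur fewer than $\ell$ times in
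$y_B$, so $d'=d$ and $L\subseteq B$. Consequently
\[
\sum_{A\subseteq B,\ \#A=h}Z(y_A)=0\qquad\text{for all }B\subseteq J
\text{ with }\#B=h+\ell .
\]
By Gottlieb's theorem \cite{Gottlieb}, the inclusion matrix between the
$h$-subsets and the $h'$-subsets of an $n$-set has rank $\binom nh$ if
$h\le h'\le n-h$. Here $\#J-h=4\ell-r\ge h+\ell$. So $Z(y_A)=0$ whenever $\#A=h$,
which contradicts $Z(y)\ne0$.

\step{Step 6: conclusion.}
We now have $Q=\gamma\tilde Q$. Hence $\gamma=1$, $\tilde Q=Q$ and $N_gQ=0$.
Suppose that some $\nu^g_{c,L}$ is nonzero, and take one with $\#L$ minimal.
Evaluate $N_gQ$ at a word which equals $c$ exactly on $L$. All sets occurring in
$N_g$ have more than $3\ell$ elements, so only the term $(c,L)$ contributes. Its
contribution is nonzero because $Q$ is positive, a contradiction. Thus the two
parameters agree on $W$. Every pair of coders lies in such a set $W$, and the
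theorem follows.
\end{Proof}

We do not know the least possible number of coders for $m=3$ and $m=4$, and we
expect it to be much smaller than our bounds. The other hypotheses cannot be
relaxed. Proposition~\ref{prop:onepool} shows that a second pool is needed. The
next proposition shows that the third category, the third coder and the
exceptional set are needed too, however many pools are observed.

\begin{proposition}\label{prop:sharp}
At an interior parameter the ratings do not determine $\beta^g_i$ in any of the
following cases:
\begin{enumerate}
\item $m=2$;
\item $R=2$;
\item $Y_i$ is independent of the other guesses.
\end{enumerate}
\end{proposition}

\begin{Proof}
Let $\varepsilon>0$ be small.

1. Let $C=\{c,d\}$. The tensor $O_{c,L}Q$ is nonzero at the word which equals $c$
exactly on $L'$ if and only if $L\subseteq L'$. So these $2^R$ tensors, including
$Q$ for $L=\emptyset$, form a basis. Write $O_{d,\N_R}Q=\sum_L\lambda_LO_{c,L}Q$.
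Comparing masses gives $\sum_L\lambda_L=1$. Add $\varepsilon$ to $w^g_{d,\N_R}$ and
subtract $\varepsilon\lambda_L$ from the weight of each $O_{c,L}$. This preserves
$P^g$. By \eqref{eq:one} it raises $\beta^g_i$ by $\varepsilon/q_{i,d}$.

2. Put $\tilde Q=(Q+\varepsilon\,q_1\otimes q_2)/(1+\varepsilon)$. In each pool keep
$w^g_{\{1,2\}}$ and put
\[
\tilde w^g_\emptyset=(1+\varepsilon)w^g_\emptyset,\qquad
\tilde w^g_{\{j\}}=w^g_{\{j\}}-\tfrac12\varepsilon w^g_\emptyset\,q_j\quad(j=1,2).
\]
This preserves \eqref{eq:two} and lowers both reliabilities.

3. Here $Q=\sum_cq_{i,c}O_{c,\{i\}}Q$. So we may subtract $\varepsilon$ from
$w^g_\emptyset$ and add $\varepsilon q_i$ to $w^g_{\{i\}}$.
\end{Proof}

In the full model, therefore, dependence between the guesses is necessary for the
identification of $\beta^g_i$. Propositions~\ref{prop:formula} and~\ref{prop:bias}
assume more about $K$ and apply whether the guesses are dependent or not.

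\section{Numerical Estimation}
\label{sec:estimation}

An experiment with $N$ items in each pool yields relative frequencies
$\hat P=(\hat P^\I,\hat P^\II)$. As in \cite{Schuster}, one may fit the model by
least squares, that is, minimize $\sum_g\|\hat P^g-M_gQ\|^2$ over $\Theta$. Let
$\boldsymbol\beta$ be the vector of all $\beta^g_i$ and $\beta^g_{ij}$.

\begin{proposition}\label{prop:estimation}
Let $m$ and $R$ be as in Theorem~\ref{thm:main}, and let the true parameter be a
generic point of $\Theta$. With probability tending to one as $N\to\infty$, the
minimum is attained and all minimizers give the same value
$\hat{\boldsymbol\beta}$. Moreover
$\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ converges in distribution to a
centered normal vector.
\end{proposition}

\begin{Proof}
Let $\mathcal P$ be the image of $\Theta$ under the polynomial map \eqref{eq:M},
and let $n$ be its dimension. It can be partitioned into finitely many smooth
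semialgebraic manifolds, defined over the real algebraic numbers, on each of which
$\boldsymbol\beta$ is either nowhere determined or a smooth function
\cite[Chapters 2 and 9]{BCR}.

The true pair $P=(P^\I,P^\II)$ is the image of a generic point, so it has
transcendence degree $n$. It therefore lies neither in a piece of smaller
dimension nor in the frontier of any piece. So near $P$ the set $\mathcal P$
coincides with a single piece. By Theorem~\ref{thm:main}, $\boldsymbol\beta$ is a
smooth function on this piece. The nearest point projection onto $\mathcal P$ is
well defined and smooth near $P$. The claim now follows from the central limit
theorem for $\hat P$ and the delta method.
\end{Proof}

The proposition does not say how large $N$ must be, and we have not studied this
by simulation. In view of Proposition~\ref{prop:sharp}, poor accuracy is to be
expected in the full model when the guesses are nearly independent.

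A small example shows the size of the error caused by shared guessing. Let $m=2$
and $\beta=0.5$ in the setting of Proposition~\ref{prop:formula}, and let all
coders who guess follow the same fair coin. The exact cumulants are as follows.
\begin{center}
\begin{tabular}{c|cccc|c}
pool & $\tau_c$ & $\kappa_1$ & $\kappa_2$ & $\kappa_3$ & one-pool value\\\hline
I & $0.5$ & $0.5$ & $0.125$ & $0$ & $0.707$\\
II & $0.9$ & $0.7$ & $0.085$ & $-0.009$ & $0.593$
\end{tabular}
\end{center}
The last column is the rounded value of $\sqrt{4\kappa_2+(\kappa_3/\kappa_2)^2}$,
the formula of \cite[Theorem 1]{Schuster}, which presumes independent guesses. It
is too large in both pools. Formula \eqref{eq:formula}, with $d_1=-0.2$,
$d_2=0.04$ and $d_3=0.009$, gives $\beta^2=0.04+0.12+0.09=0.25$, the true value.

\end{document}
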